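\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newcommand{\Esf}{{\mathsf E}}
\newcommand{\Fsf}{{\mathsf F}}
\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Lsf}{{\mathsf L}}
\newcommand{\Msf}{{\mathsf M}}
\newcommand{\Rsf}{{\mathsf R}}
\newcommand{\qsf}{{\mathsf q}}
\newcommand{\uv}{{\mathbf u}}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Cache-aided General Linear Function Retrieval by Polynomial Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cache-aided general linear function retrieval, a server broadcasts to $\Ksf$ users with caches, each of which asks for arbitrary linear combinations of the library symbols. Wan, Sun, Ji, Tuninetti and Caire obtained an achievable memory-load tradeoff for large libraries by combining two groupings of the users with several delivery schemes. This paper gives a short proof of their theorem from a single scheme. The server sends one polynomial, together with some symbols that nobody caches, and each user evaluates the polynomial at its own point. The proof covers every parameter regime of the theorem and every finite field. For some parameters it gives a strictly smaller load.
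\end{abstract}

\begin{IEEEkeywords}
Coded caching; linear function retrieval; polynomial interpolation
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Maddah-Ali and Niesen~\cite{man} showed that caches filled before the demands are known allow one coded transmission to serve several users. Their users ask for files. Wan, Sun, Ji, Tuninetti and Caire studied users who ask for element-wise linear combinations of files~\cite{scalar}, and then users who ask for arbitrary linear combinations of all library symbols~\cite{general}.

The main theorem of~\cite{general} gives an achievable load at every cache size. Its proof first treats the cache fractions $1-1/g$, by forming $g$ groups of users with a common cache in each group. Most of the work concerns the cache sizes in between, because a general demand does not split into shorter demands when the library is split. For these sizes the users are grouped modulo $g$ on one part of the library and modulo $g+1$ on the other, and two deliveries are designed. One merges users into virtual users. The other also applies a demand-dependent change of basis to each request, and needs a lemma relating the two groupings. We are not aware of another proof of the theorem.

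Our proof uses none of these steps. It rests on one observation: {\it a user does not mind a wrong coefficient on a symbol that it has cached.} If a symbol is missing from $r$ caches, then only $r$ of its coefficients have to be right, and a polynomial of degree less than $r$ can take any $r$ prescribed values. This gives a scheme with two parameters, whose correctness is a single identity. The theorem of~\cite{general} follows by substituting values for the parameters.

The tools are standard. Maximum distance separable codes were used in index coding by Birk and Kol~\cite{birk}, and with coded side information by Byrne and Calderini~\cite{byrne}. Two earlier constructions are especially close to ours. In the local coloring scheme of Shanmugam, Dimakis and Langberg~\cite{local}, the length of the broadcast is likewise set by a local count of missing side information, taken there at each user and here at each symbol. In Reed--Solomon constructions~\cite{halbawi} for gradient coding~\cite{tandon}, each piece of data is given a polynomial that vanishes at the workers who do not store it. We prescribe the demand coefficients in place of these zeros. Cyclic assignment of data also appears in~\cite{tandon}, and sending an uncached part in the clear is the baseline scheme of~\cite{general}. When the side information is given in advance instead of designed, the delivery problem is known as linear computation broadcast~\cite{sun,yao3,yaoK,ma}.

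\subsection*{Paper Organization}
Section~\ref{sec:system} recalls the model. Section~\ref{sec:main} states the theorem of~\cite{general} and the bound from which we derive it. Section~\ref{sec:numerical} compares the two at a few points, and Section~\ref{sec:conclusion} concludes. The two short appendices contain the complete proof.

\subsection*{Notation Convention}
We write $[a:b]=\{a,\ldots,b\}$, $[n]=[1:n]$ and $[x]^+=\max\{x,0\}$. The field with $\qsf$ elements is $\mathbb{F}_{\qsf}$. A polynomial of degree less than $r$ is specified by $r$ coefficients; for $r=0$ it is the zero polynomial.

\section{System Model}
\label{sec:system}

In the $(\Ksf,\Fsf,\Lsf,\qsf)$ problem of~\cite{general}, a server holds $\mathbf{w}=(w_1,\ldots,w_{\Fsf})^{\rm T}\in\mathbb{F}_{\qsf}^{\Fsf}$ and reaches $\Ksf$ users over a noiseless broadcast link.
\begin{itemize}
\item {\bf Placement phase.} Each user stores at most $\Msf$ symbols computed from $\mathbf{w}$. The demands are not yet known.
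\item {\bf Delivery phase.} User $k\in[\Ksf]$ asks for $\mathbf{y}_k=\mathbf{D}_k\mathbf{w}$, where $\mathbf{D}_k\in\mathbb{F}_{\qsf}^{\Lsf\times\Fsf}$ is arbitrary and $\Lsf\in[\Fsf]$. All the matrices $\mathbf{D}_k$ are known to everyone. The server broadcasts at most $\Rsf$ symbols.
\end{itemize}

{\it Achievability:} The pair $(\Msf,\Rsf)$ is achievable if there is a placement such that, for all demands, some delivery lets every user $k$ compute $\mathbf{y}_k$ without error.

{\it Large libraries:} In the $(\Ksf,\lambda)$ problem, the normalized load $\rho$ is achievable at cache fraction $\mu$ if $(\mu\Fsf,\rho\Fsf)$ is achievable with $\Lsf=\lambda\Fsf$ for some $\Fsf$ and $\qsf$. Since $\Msf$ and $\Lsf$ are integers, $\mu\in[0,1]$ and $\lambda\in(0,1]$ are rational. Remark~\ref{rem:real} covers real values.

\section{Main Result}
\label{sec:main}

The following is the main theorem of~\cite{general}, with abbreviations for its recurring quantities. It is proved in Appendix~\ref{app:main}.

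\begin{thm}[{Wan, Sun, Ji, Tuninetti and Caire~\cite[Theorem~1]{general}}]
\label{thm:main}
Consider the $(\Ksf,\lambda)$ problem and let $\alpha\in[0,1]$.
\begin{itemize}
\item Suppose $\mu=\alpha\frac{g-1}{g}+(1-\alpha)\frac{g}{g+1}$ with $g\in[\Ksf-1]$. Put
\begin{gather*}
a=\frac{\alpha}{g},\qquad b=\frac{1-\alpha}{g+1},\qquad
n=\left\lceil\frac{\Ksf}{g}\right\rceil,\qquad
m=\left\lceil\frac{\Ksf}{g+1}\right\rceil,\\
\rho_1=a+\min\{m\lambda,\,b\},\qquad
\rho_2=n\min\{a,\lambda\}+\min\{m[\lambda-a]^+,\,b\}.
\end{gather*}
Then the normalized load $n\lambda$ is achievable if $a\ge n\lambda$, and $\min\{\rho_1,\rho_2\}$ is achievable if $a\le n\lambda$.
\item Suppose $\mu=\alpha\frac{\Ksf-1}{\Ksf}+(1-\alpha)$. Then the normalized load $\min\{\alpha/\Ksf,\,\lambda\}$ is achievable.
\end{itemize}
\end{thm}

Every case comes from the next bound, which is proved in Appendix~\ref{app:scheme}.

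\begin{thm}
\label{thm:scheme}
Consider the $(\Ksf,\Fsf,\Lsf,\qsf)$ problem with $\qsf^{\Lsf}\ge\Ksf$. If $r\in[0:\Ksf]$ and $\Esf\in[0:\Fsf]$ satisfy
$(\Ksf-r)(\Fsf-\Esf)\le\Ksf\Msf$, then $(\Msf,\,r\Lsf+\Esf)$ is achievable, with caches that hold only uncoded library symbols.
\end{thm}

For every $\qsf$, the condition $\qsf^{\lambda\Fsf}\ge\Ksf$ holds once $\Fsf$ is large. Take $\Esf=\epsilon\Fsf$, with $\Fsf$ a large multiple of all denominators. Then, for $r\in[0:\Ksf]$ and rational $\epsilon\in[0,1]$,
\begin{align}
\text{the normalized load $r\lambda+\epsilon$ is achievable whenever }\ 
\Bigl(1-\frac{r}{\Ksf}\Bigr)(1-\epsilon)\le\mu .
\label{eq:normalized}
\end{align}

The scheme has two ingredients.
\begin{enumerate}
\item We set aside $\Esf$ symbols, which nobody caches and which are sent in the clear. The others are spread over the caches so that each is missing from exactly $r$ of them.
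\item For each of these other symbols, we interpolate the coefficients requested by the $r$ users who lack it. The server weights the polynomials by the symbols and sends their sum.
\end{enumerate}

\begin{rem}[Real parameters]
\label{rem:real}
If real $\mu$ and $\epsilon$ satisfy the inequality in~\eqref{eq:normalized}, then $\Msf=\lceil\mu\Fsf\rceil$ and $\Esf=\lceil\epsilon\Fsf\rceil$ satisfy $(\Ksf-r)(\Fsf-\Esf)\le\Ksf\Msf$. Taking $\Lsf=\lceil\lambda\Fsf\rceil$, we see that~\eqref{eq:normalized} and Theorem~\ref{thm:main} also hold for real parameters in the limit $\Fsf\to\infty$.
\hfill$\square$
\end{rem}

\begin{rem}[Comparison to the schemes of~\cite{general}]
The choices $(r,\epsilon)=(\Ksf,0)$ and $(0,1-\mu)$ give the baseline load $\min\{\Ksf\lambda,1-\mu\}$ of~\cite{general}. The choice $(\lceil\Ksf/g\rceil,0)$ gives the load $\lceil\Ksf/g\rceil\lambda$ obtained there by grouping. For $\rho_2$ no scheme is needed, since Appendix~\ref{app:main} shows that $\rho_2\ge\min\{n\lambda,\rho_1\}$.
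\hfill$\square$
\end{rem}

\begin{example}
Let $\Ksf=\qsf=3$, $\mu=1/3$, $r=2$ and $\Esf=0$. Each user caches a different third of the library. Write $\mathbf{y}_k=\uv_{k,1}+\uv_{k,2}+\uv_{k,3}$, where $\uv_{k,i}$ is the contribution of the symbols cached by user $i$. Give users $1,2,3$ the points $0,1,2$. The server's polynomial $P$ has degree at most one, and its values are
\begin{align*}
P(0)&=\uv_{1,2}+\uv_{1,3}-(\uv_{2,1}+\uv_{3,1}),\\
P(1)&=\uv_{2,1}+\uv_{2,3}-(\uv_{1,2}+\uv_{3,2}),\\
P(2)&=\uv_{3,1}+\uv_{3,2}-(\uv_{1,3}+\uv_{2,3}).
\end{align*}
User $k$ computes $\uv_{k,k}$ and the bracket in line $k$ from its cache, and so obtains $\mathbf{y}_k$. The normalized load is $2\lambda$. For $\lambda\le1/9$, Theorem~\ref{thm:main} gives $3\lambda$.
\hfill$\square$
\end{example}

\section{Numerical Evaluations}
\label{sec:numerical}

Table~\ref{tab:loads} lists some exact normalized loads. Its first row is the worked example of~\cite{general}. The bound~\eqref{eq:normalized} is strictly smaller than that of Theorem~\ref{thm:main} in the first four rows. In the last row the users split evenly into two groups, and the two loads agree.

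\begin{table}[ht]
\centering
\caption{Achievable normalized loads.}
\label{tab:loads}
\begin{tabular}{ccccccc}
\toprule
$\Ksf$ & $\lambda$ & $\mu$ & Baseline & Theorem~\ref{thm:main} & Bound~\eqref{eq:normalized} & $(r,\epsilon)$\\
\midrule
$6$  & $1/12$ & $47/72$ & $25/72$ & $5/24$ & $3/16$ & $(2,1/48)$\\
$6$  & $1/15$ & $1/3$   & $2/5$   & $2/5$  & $4/15$ & $(4,0)$\\
$10$ & $1/50$ & $2/5$   & $1/5$   & $1/5$  & $3/25$ & $(6,0)$\\
$10$ & $1/50$ & $7/10$  & $1/5$   & $2/25$ & $3/50$ & $(3,0)$\\
$10$ & $1/50$ & $1/2$   & $1/5$   & $1/10$ & $1/10$ & $(5,0)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:conclusion}

The tradeoff of~\cite{general} follows from one interpolation scheme, whose delivery needs only that each cached symbol be missing from $r$ caches. The scheme improves on that tradeoff at some points. We prove no converse and do not claim that~\eqref{eq:normalized} is optimal.

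\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

In the first case, $\mu=1-a-b=\frac{g-a}{g+1}\ge1-\frac1g$. We apply~\eqref{eq:normalized} three times:
\begin{itemize}
\item $(r,\epsilon)=(n,0)$ gives the load $n\lambda$, since $1-\frac{n}{\Ksf}\le1-\frac1g\le\mu$;
\item $(r,\epsilon)=(0,a+b)$ gives the load $a+b$, since $1-a-b=\mu$;
\item $(r,\epsilon)=(m,\frac ag)$ gives the load $m\lambda+\frac ag\le m\lambda+a$, since $(1-\frac{m}{\Ksf})(1-\frac ag)\le\frac{g}{g+1}\cdot\frac{g-a}{g}=\mu$.
\end{itemize}
Thus $n\lambda$ and $\rho_1=\min\{m\lambda+a,\,a+b\}$ are always achievable, and it remains to see that $\rho_2\ge\min\{n\lambda,\rho_1\}$. If $a\ge\lambda$, then $\rho_2=n\lambda$. Otherwise
\[
\rho_2=\min\{m\lambda+(n-m)a,\ na+b\}.
\]
The first entry equals $n\lambda$ if $n=m$, and is at least $m\lambda+a\ge\rho_1$ if $n>m$. The second is at least $a+b\ge\rho_1$.

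In the second case, $\mu=1-\frac{\alpha}{\Ksf}\ge1-\frac1\Ksf$. The choices $(r,\epsilon)=(0,\frac{\alpha}{\Ksf})$ and $(1,0)$ give the loads $\frac{\alpha}{\Ksf}$ and $\lambda$.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:scheme}}
\label{app:scheme}

{\it Placement Phase.}
List $\Ksf-r$ copies of $w_1$, then $\Ksf-r$ copies of $w_2$, and so on up to $w_{\Fsf-\Esf}$. Deal this list to the users in the cyclic order $1,\ldots,\Ksf,1,\ldots$. Each user receives at most $\lceil(\Ksf-r)(\Fsf-\Esf)/\Ksf\rceil\le\Msf$ symbols. The copies of a symbol go to distinct users, so each $w_j$ with $j\le\Fsf-\Esf$ is missing from exactly $r$ caches.

{\it Delivery Phase.}
Identify $\mathbb{F}_{\qsf}^{\Lsf}$, as a vector space over $\mathbb{F}_{\qsf}$, with the field of order $\qsf^{\Lsf}\ge\Ksf$, and fix distinct elements $x_1,\ldots,x_{\Ksf}$ of it. Let $d_{k,j}$ be column $j$ of $\mathbf{D}_k$, so that $\mathbf{y}_k=\sum_j w_jd_{k,j}$. For $j\le\Fsf-\Esf$, Lagrange interpolation gives a unique polynomial $P_j$ of degree less than $r$ with
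\begin{align}
P_j(x_k)=d_{k,j}\qquad\text{for each of the $r$ users $k$ that do not cache $w_j$.}
\label{eq:interpolate}
\end{align}
The $P_j$ do not depend on $\mathbf{w}$, so every user can compute them. The server sends the last $\Esf$ library symbols and the $r$ coefficients of
\[
P=\sum_{j\le\Fsf-\Esf}w_jP_j ,
\]
which makes $r\Lsf+\Esf$ symbols of $\mathbb{F}_{\qsf}$ in all. User $k$ decodes from the identity
\[
\mathbf{y}_k=P(x_k)+\sum_{j\le\Fsf-\Esf}w_j\bigl(d_{k,j}-P_j(x_k)\bigr)+\sum_{j>\Fsf-\Esf}w_jd_{k,j}.
\]
The first and last terms come from the broadcast. By~\eqref{eq:interpolate}, the middle sum involves only symbols in the cache of user $k$.
\hfill$\blacksquare$

\end{document}
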